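\documentclass{ifacconf}
\usepackage{amsmath,amssymb,booktabs,natbib}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Dsh}{\Delta_{\mathrm{sh}}}
\newcommand{\Dpr}{\Delta_{\mathrm{pr}}}

\begin{document}
\begin{frontmatter}

\title{The Price of Estimation Errors in Observer-based Control of Input-constrained Multi-agent Systems under STL Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much Signal Temporal Logic (STL) robustness is lost when deterministic controllers act on estimates of which only an error bound $\delta$ is known. The agents have known Lipschitz dynamics and compact convex input and disturbance sets, and the formulas have a bounded horizon and Lipschitz predicates. If all agents share one estimate, the worst-case loss with respect to centralized full-information control has order $\delta^{2/3}$, and polytopes are the only disturbance sets for which it is always $O(\delta)$. With private estimates, the order $\delta^{2/3}$ persists for linear agents and concave always tasks. In general, however, the loss does not vanish: one eventually task with affine predicates is robustly satisfiable with full information, yet no controller guarantees it for any $\delta>0$. If every input range is more than twice as wide as the corresponding disturbance range, the loss is $O(\sqrt\delta)$ on every connected network, and this order is optimal uniformly over formulas.
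\end{abstract}

\begin{keyword}
Multi-agent systems, Signal Temporal Logic, Observer-based control, Input constraints, Fundamental limits.
\end{keyword}

\end{frontmatter}

\section{Introduction}
The tasks of a multi-agent system (MAS) often couple agents that have no communication link. Signal Temporal Logic (STL) \citep{MN04} is a convenient language for such tasks, and its robust semantics \citep{DM10} measures the margin by which they are met. Funnel controllers for STL \citep{LD21,LSD25} need the states of all cooperating agents. When some of these are unavailable, one can decompose the task along the network \citep{MLLD25} or estimate the missing states.

The second route was developed by \citet{ZLD26a,ZLD26b}. A $k$-hop Prescribed Performance State Observer ($k$-hop PPSO) gives each agent its own estimates, with a guaranteed error bound $\delta$, and the robustness is tightened by an amount of order $\delta$. Related designs address switching networks \citep{ZLD26c} and safety of discrete-time linear agents \citep{LYTYZ26}. The appeal of the method is that the tightening depends on the observer only through its error bound. Its STL guarantees, however, concern fully actuated agents with unconstrained inputs, concave predicates, acyclic task graphs and satisfaction instants fixed offline. Under input constraints, lost ground cannot be recovered by high gain, and the best way to satisfy a formula depends on the disturbance. It is then unclear whether observer-based control approaches centralized control as $\delta\to0$, and how accurate the observer must be.

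In this paper we answer both questions for bounded-time STL, known Lipschitz dynamics and deterministic controllers. Table~\ref{tab} summarizes the results, none of which restricts the task graph. A tightening of order $\delta$ is in general insufficient. More importantly, it matters whether the agents hold the \emph{same} estimate. With private estimates, a single eventually operator can cause a loss that no observer accuracy removes.

\begin{table}[h]
\centering
\caption{Worst-case robustness loss.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Estimates & Setting & Loss & Thm.\\
\midrule
shared & all tasks & $\Theta(\delta^{2/3})$ & \ref{thm:shared}\\
shared & polytopic disturbances & $O(\delta)$ & \ref{thm:poly}\\
private & concave always tasks, & $\Theta(\delta^{2/3})$ & \ref{thm:concave}\\
 & linear agents & & \\
private & all tasks & $\Theta(1)$ & \ref{thm:imp}\\
private & all tasks, inputs as & $\Theta(\delta^{1/2})$ & \ref{thm:sqrt}\\
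 & in Assumption~\ref{as:auth} & & \\
\bottomrule
\end{tabular}
\end{table}

The lower bound in the last row uses formulas that depend on $\delta$. The other lower bounds use one fixed formula.

Several ideas come from earlier work. Running a strategy on a model that tracks the plant is the control with a guide of \citet{KS88}; see also \citet{GS17}. Our feedback for the guide is the dynamic regularization rule of \citet{OK95}. The usual analysis of these schemes bounds the tracking error by $O(\sqrt\delta)$, and we improve this to $O(\delta^{2/3})$. For pursuit at equal Euclidean speeds, this exponent is equivalent to the $\Theta(t^{1/3})$ law of \citet{Rote03}, so that lower bound is not new; see \citet{KS13} for relative errors. The impossibility proof adapts the indistinguishability chains used for consensus \citep{FLP85,SW89,MR02}. Here the clocks are synchronous and no agent or link fails, and the bounded disturbance plays the part of the scheduler. Signalling through the plant goes back to \citet{Wit68} and was used for robots by \citet{DDPS09}.

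Section~\ref{sec:pre} introduces the model and the problem. Section~\ref{sec:shared} treats shared estimates. Sections~\ref{sec:concave} and~\ref{sec:general} treat private estimates, for concave and general tasks respectively. Section~\ref{sec:case} examines the role of the observer radius in a case study, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries and Problem Setting}\label{sec:pre}
\textbf{Notation:} $\norm{\cdot}$ is the Euclidean norm. For a closed convex set $S$, $\Pi_S$ is the projection onto $S$, $\dist(\cdot,S)$ the distance to $S$, and $\diam S$ its diameter. Sums of sets are Minkowski sums. A map between signals is \emph{causal} if, for every $t$, signals that agree almost everywhere (a.e.) on $[0,t]$ have images that agree a.e.\ on $[0,t]$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend on the system, its initial state and the horizon, but not on the formula or on $\delta$.

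\subsection{Signal Temporal Logic (STL)}
We consider all formulas generated by
\[
\phi::=\mu\mid\neg\phi\mid\phi_1\wedge\phi_2\mid G_{[a,b]}\phi\mid F_{[a,b]}\phi\mid\phi_1\,\mathcal U_{[a,b]}\phi_2
\]
whose value at time $0$ depends only on a fixed interval $[0,T]$. A predicate $\mu=(\mathcal P(x)\ge0)$ has robustness $\mathcal P(x(t))$. Negation changes the sign, $\wedge$ and $G$ take minima, $\vee$ and $F$ take maxima, and $\mathcal U$ combines both \citep{DM10}. We write $\rho^\phi(x)$ for the robustness of a trajectory $x$ at time $0$. The formula is satisfied if $\rho^\phi(x)>0$ and violated if $\rho^\phi(x)<0$.

All predicate functions of $\phi$ are assumed $L_\phi$-Lipschitz. Induction on $\phi$ then gives
\begin{equation}\label{eq:lip}
|\rho^\phi(x)-\rho^\phi(y)|\le L_\phi\max_{t\in[0,T]}\norm{x(t)-y(t)}.
\end{equation}

\subsection{Multi-agent systems}
Each agent $i\in\mathcal V=\{1,\dots,N\}$ obeys
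\begin{equation}\label{eq:mas}
\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i,
\end{equation}
with measurable $u_i(t)\in U_i$ and $w_i(t)\in W_i$. In stacked form, $\dot x=f(x)+g(x)u+w$, with $x\in\R^n$, $x(0)=x^0$, $u\in U=\prod_iU_i$ and $w\in W=\prod_iW_i$.

\begin{assum}\label{as:std}
(i) $f_i$ and $g_i$ are globally Lipschitz; (ii) $U_i$ and $W_i$ are compact, convex and contain $0$; (iii) every agent knows the model, $x^0$, $\phi$ and the time.
\end{assum}

Assumption~\ref{as:std} is in force throughout. The conditions $0\in U_i$ and $0\in W_i$ can always be met by changing $f_i$. Full actuation is not required. All trajectories stay in a compact set $X$ and have speed at most some $M\ge1$. We denote by $L$ a Lipschitz constant of $x\mapsto f(x)+g(x)u$ valid for all $u\in U$.

A \emph{full-information strategy} is a causal map $\sigma$ from disturbances $w$ to inputs $u$. Its trajectory is denoted by $x^{\sigma,w}$, and it \emph{guarantees} $r$ if $\rho^\phi(x^{\sigma,w})\ge r$ for all $w$. Our benchmark is the centralized value
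\[
\rho^\star=\sup_\sigma\inf_w\rho^\phi(x^{\sigma,w}).
\]

\subsection{State observer}\label{sec:obs}
The agents are linked by a connected undirected graph $\mathcal G_C$, and $\mathcal N_i^C$ consists of $i$ and its neighbors. Agent $i$ receives a continuous estimate $\hat x^i=(\hat x^i_1,\dots,\hat x^i_N)$ of $x$ such that
\begin{equation}\label{eq:err}
\norm{\hat x^i(t)-x(t)}\le\delta\quad\text{for all }t\in[0,T].
\end{equation}
This is the type of guarantee that a $k$-hop PPSO provides when $k$ is the diameter of $\mathcal G_C$. Nothing else is known about the observer, and no other data reach the controllers.

\begin{defn}
An \emph{observer-based controller} consists of deterministic causal maps $\hat x^i\mapsto u_i$, $i\in\mathcal V$. An \emph{execution} is a tuple $(w,\hat x^1,\dots,\hat x^N)$ whose trajectory satisfies \eqref{eq:err} for all $i$. It is \emph{shared} if $\hat x^1=\dots=\hat x^N$. The \emph{loss with private estimates} is
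\[
\Dpr(\delta)=\rho^\star-\sup_{\text{controllers}}\ \inf_{\text{executions}}\rho^\phi(x).
\]
The \emph{loss with a shared estimate} $\Dsh(\delta)$ is defined in the same way, with the infimum taken over shared executions.
\end{defn}

Executions will be built round by round. An estimate is \emph{refreshed} on a round $[t,t+\ell]$ if it moves affinely from its value at time $t$ to $x(t)$. If its error at time $t$ is $e$, then its error at time $t+\lambda\ell$, $\lambda\in[0,1]$, is at most
\begin{equation}\label{eq:refresh}
(1-\lambda)e+\lambda M\ell\le\max\{e,M\ell\}.
\end{equation}
The same holds for any component of the state, with its own speed bound in place of $M$. A refreshed estimate is determined at the start of the round, so no algebraic loop arises. Refreshing with $M\ell\le\delta$ extends any execution on $[0,t]$ to $[0,T]$. It also turns any controller into a full-information strategy. Hence $0\le\Dsh\le\Dpr\le L_\phi\diam X$.

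\begin{prob}
Determine the worst-case order of $\Dsh(\delta)$ and $\Dpr(\delta)$ as $\delta\to0$, and construct controllers that attain it.
\end{prob}

\section{Task Satisfaction with a Shared Estimate}\label{sec:shared}
The exponent $2/3$ comes from the following lemma. A decision obtained by projecting an estimate is suboptimal only to second order in the error, and this holds separately in each summand.

\begin{lem}\label{lem:proj}
Let $S=S_0+\dots+S_q$ be a sum of nonempty compact convex sets, and let $p=x-\Pi_Sx$. Let $\Pi_S\hat x=\sum_j\hat s_j$ with $\hat s_j\in S_j$. Then
\[
p^\top(s-\hat s_j)\le\tfrac14\norm{x-\hat x}^2\quad\text{for all }j\text{ and }s\in S_j.
\]
\end{lem}
\begin{pf}
Put $\hat p=\hat x-\Pi_S\hat x$ and $d=\Pi_Sx-\Pi_S\hat x$. Then $\hat p^\top d\le0$ and $(p-\hat p)+d=x-\hat x$, so
\[
p^\top d\le(p-\hat p)^\top d\le\tfrac14\norm{x-\hat x}^2.
\]
Since $\Pi_Sx$ maximizes $p^\top s$ over $S$, we have $p^\top d=\sum_j\max_{s\in S_j}p^\top(s-\hat s_j)$. Every term of this sum is nonnegative, and the claim follows. \hfill$\Box$
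\end{pf}

A full-information strategy cannot be applied to an estimate directly, because the estimate need not be a trajectory of \eqref{eq:mas}. Each agent therefore runs a copy of the \emph{guide}
\begin{equation}\label{eq:guide}
\dot y=f(y)+g(y)u+v,\quad u=\sigma(v),\quad y(0)=x^0,
\end{equation}
and applies its own component of $u$. The virtual disturbance $v(t)\in W$ is a function of $\hat s(t)$, the value of $\hat x-y$ at the last multiple of $\delta/(2M)$. Thus \eqref{eq:guide} is defined recursively, and in a shared execution all copies coincide. The deviation $s=x-y$ is $2M$-Lipschitz, so
\begin{equation}\label{eq:dev}
\norm{\hat s-s}\le2\delta,\qquad\norm{\dot s-(w-v)}\le L\norm s.
\end{equation}

The lower bounds of this section use one task.

\begin{exmp}\label{ex:pursuit}
Let $\Omega\ni0$ be compact and convex. Let $\dot x_1=w_1\in\Omega$, $\dot x_2=u_2\in\Omega$, $x^0=0$ and $\phi=G_{[0,1]}(1-\norm{x_1-x_2}\ge0)$. The strategy $u_2=w_1$ gives $\rho^\star=1$. The loss is therefore the worst-case separation of the two agents.
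\end{exmp}

\begin{thm}\label{thm:shared}
For every MAS \eqref{eq:mas}, every formula $\phi$ and every $\delta\in(0,1]$,
\[
\Dsh(\delta)\le CL_\phi\,\delta^{2/3}.
\]
In Example~\ref{ex:pursuit} with $\Omega$ the unit disc, $\Dsh(\delta)\ge\delta^{2/3}/7$ for all $\delta\in(0,1/2]$.
\end{thm}
\begin{pf}
\textbf{Step A (upper bound):} Let $\sigma$ guarantee $r<\rho^\star$. Use \eqref{eq:guide} with
\[
v=\Pi_W(\hat s/\tau),\qquad\tau=\delta^{2/3}.
\]
Put $p=s-\Pi_{\tau W}s$, $V=\norm p^2$ and $R=\max_{w\in W}\norm w$, so that $\norm s\le\norm p+\tau R$. Since $\tau v=\Pi_{\tau W}\hat s$, Lemma~\ref{lem:proj} and \eqref{eq:dev} give $p^\top(w-v)\le\delta^2/\tau$. The gradient of $\dist(\cdot,\tau W)^2$ at $s$ is $2p$. Hence, a.e.,
\begin{equation}\label{eq:gron}
\begin{split}
\dot V&\le2L\norm p(\norm p+\tau R)+2\delta^2/\tau\\
&\le3LV+(LR^2+2)\delta^{4/3}.
\end{split}
\end{equation}
As $V(0)=0$, Gr\"onwall's inequality yields $\norm s\le C\delta^{2/3}$. Since $y=x^{\sigma,v}$, we have $\rho^\phi(y)\ge r$. Apply \eqref{eq:lip} and let $r\to\rho^\star$.

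\textbf{Step B (lower bound):} This is a rescaled form of the bound of \citet{Rote03}, proved here for completeness. Put $\varepsilon=\delta/2$ and $h=\varepsilon^{2/3}\in[\varepsilon,1/2]$. Refresh $\hat x_2$ with error at most $\varepsilon$, and now let $s=x_1-x_2$.

Consider a stage of length $2h$ that starts with $\hat x_1=x_1$ and $s=de$, where $\norm e=1$ and $0\le d\le h/4$. Let $c=\sqrt{1-\varepsilon^2/h^2}$. In the first half, let $\dot{\hat x}_1=ce$ and $w_1=ce\pm(\varepsilon/h)e^\perp$. The error of $\hat x_1$ is at most $\varepsilon$, and $x_2$ does not depend on the sign. At the end of this half, $e^\top s\ge d-\varepsilon^2/h$. For one of the signs, the component of $s$ along $e^\perp$ has size at least $\varepsilon$. For that sign,
\[
\norm s^2\ge d^2-2d\varepsilon^2/h+\varepsilon^2\ge d^2+\varepsilon^2/2.
\]
In the second half, agent 1 moves at unit speed in the direction that $s$ had at the midpoint, while the error of $\hat x_1$ returns linearly to zero. The separation does not fall below its midpoint value.

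At least $1/(4h)$ stages fit into $[0,1]$, and $\varepsilon^2/(8h)=h^2/8$. Hence $\norm s$ exceeds $h/4\ge\delta^{2/3}/7$ at some time. \hfill$\Box$
\end{pf}

The next result identifies the disturbance sets for which a tightening of order $\delta$ is always enough.

\begin{thm}\label{thm:poly}
If every $W_i$ is a polytope, then $\Dsh(\delta)\le CL_\phi\delta$ for all $\phi$ and $\delta>0$. Conversely, if $\Omega$ is not a polytope, then $\Dsh(\delta)/\delta\to\infty$ as $\delta\to0$ in Example~\ref{ex:pursuit}.
\end{thm}
\begin{pf}
Step A proves the first claim. Steps B and C prove the second.

\textbf{Step A (polytopes):} If $W=\{0\}$, take $v=0$. Otherwise, add a constant to $f$ so that $0$ is in the relative interior of $W$. Let $E$ be the span of $W$, and write $W=\{w\in E:a_j^\top w\le1\ \forall j\}$ with finitely many $a_j\in E$. Put $\Phi(s)=\max_ja_j^\top s$ and $a=\max_j\norm{a_j}$.

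If the constraints in an index set $J$ are never simultaneously active on $W$, then $\max_{w\in W}\min_{j\in J}a_j^\top w<1$. Hence there is $\kappa\in(0,1)$ with the following property. For each $w^\circ\in W$, some $v\in W$ has $a_j^\top v=1$ for all $j$ with $a_j^\top w^\circ\ge1-\kappa$. In \eqref{eq:guide}, use such a $v$ for $w^\circ=\Pi_E\hat s/\Phi(\hat s)$, and use $v=0$ if $\Phi(\hat s)=0$.

Suppose that $\Phi(s)=a_j^\top s\ge6a\delta/\kappa$. By \eqref{eq:dev}, $\Phi(\hat s)\ge4a\delta/\kappa$, and so $a_j^\top\hat s\ge\Phi(\hat s)-4a\delta\ge(1-\kappa)\Phi(\hat s)$. Thus $a_j^\top(w-v)\le0$. Since also $w-v\in E$, the function
\[
\Psi=\max\{\Phi(s),6a\delta/\kappa\}+\dist(s,E)
\]
satisfies $\dot\Psi\le(a+1)L\norm s$ a.e. Moreover, $\norm s\le C\Psi$. Gr\"onwall's inequality gives $\norm s\le C\delta$, and we conclude as in Theorem~\ref{thm:shared}.

\textbf{Step B (a consequence of linear loss):} Suppose that $\Dsh(\delta)/\delta$ is bounded along a sequence $\delta\to0$. Take nearly optimal controllers, refresh $\hat x_2$ with error at most $\delta/2$, and multiply space and time by $2/\delta$. This gives causal maps $\hat x_1\mapsto x_2$ with $\dot x_2\in\Omega$, on horizons tending to infinity. They keep $s=x_1-x_2$ in a fixed ball whenever $\norm{\hat x_1-x_1}\le1$. Extend the paths $x_2$ by constants. By the Arzel\`a--Ascoli and Tychonoff theorems, these maps have a pointwise cluster point for locally uniform convergence of paths. It has the same properties on $[0,\infty)$. Let $Z$ be the compact closure of the set of all values $s(t)$ that occur under it.

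Let $\mathcal K(\omega)$ be the normal cone of $\Omega$ at $\omega$. We claim that for each $\omega\in\Omega$ and $\lambda\in\mathcal K(\omega)$, some maximizer $p$ of $\lambda^\top s$ over $Z$ satisfies
\begin{equation}\label{eq:cone}
p+\frac{w-\omega}{\norm{w-\omega}}\in Z\quad\text{for all }w\in\Omega\setminus\{\omega\}.
\end{equation}
To see this, reach a value of $\lambda^\top s$ within $\epsilon$ of the maximum and continue with $w_1=\omega$ forever. Then $\lambda^\top s$ never decreases. Bring the error to zero in unit time and keep it there. Let $p_\epsilon$ be a limit point of $s(t)$ as $t\to\infty$. Once the error is zero, agent 1 may instead use $w$ for a time $1/\norm{w-\omega}$, with $\hat x_1$ unchanged. This leaves $x_2$ unchanged and shifts all later values of $s$ by $(w-\omega)/\norm{w-\omega}$. So $p_\epsilon$ satisfies \eqref{eq:cone}, and a limit point of $p_\epsilon$ as $\epsilon\to0$ proves the claim.

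Take two such triples $(\omega,\lambda,p)$ and $(\omega',\lambda',p')$. The cone $\mathcal K(\omega')$ is polar to the cone generated by $\Omega-\omega'$. Thus $\dist(\lambda,\mathcal K(\omega'))$ is the supremum of $\lambda^\top e$ over $e=0$ and the unit vectors $e$ of the latter cone. By \eqref{eq:cone} for $p'$, we get $\lambda^\top(p-p')\ge\dist(\lambda,\mathcal K(\omega'))$. Adding $\lambda'^\top(p'-p)\ge0$ gives
\begin{equation}\label{eq:sep}
\norm{\lambda-\lambda'}\,\norm{p-p'}\ge\dist(\lambda,\mathcal K(\omega')).
\end{equation}

\textbf{Step C (contradiction):} We use two classical facts \citep{Sch14}. The exposed points of a compact convex set are dense among its extreme points. Every bounded sequence of nonempty compact convex sets has a Hausdorff convergent subsequence. Since $\Omega$ is not a polytope, it therefore has distinct exposed points $\omega_1,\omega_2,\dots$ such that the sets $K_k=\{\lambda\in\mathcal K(\omega_k):\norm\lambda\le1\}$ converge to a convex set $K\ne\{0\}$. Let $E$ be the span of $K$.

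Any $m$ in the relative interior of $K$ is interior to $\Pi_EK_k$ in $E$ for all large $k$. If $K_k\subseteq E$ for such a $k$, then $m$ is in the relative interior of $\mathcal K(\omega_k)$, and so it exposes $\omega_k$. This happens for at most one such $k$. After dropping finitely many terms, no $K_k$ is contained in $E$.

Now choose $m$ also outside the boundaries in $E$ of the convex sets $K_k\cap E$, which are null sets of $E$. For large $k$ there is $\lambda_k\in K_k\setminus E$ with $\Pi_E\lambda_k=m$. Indeed, if $m\notin K_k$, any point of $K_k$ that projects to $m$ will do. Otherwise $m$ is interior to $K_k\cap E$, and we take a convex combination of a point of $K_k\setminus E$ and a point of $K_k\cap E$ near $m$.

Put $b_k=\norm{\lambda_k-m}>0$ and $r_k=\max_{K_k}\dist(\cdot,E)$, so that $b_k\le r_k\to0$. Pass to a subsequence with $r_l\le b_k/3$ for $k<l$. Then $\norm{\lambda_k-\lambda_l}\le4b_k/3$. Since $\norm{\lambda_k}\le1$, also $\dist(\lambda_k,\mathcal K(\omega_l))=\dist(\lambda_k,K_l)\ge2b_k/3$. By \eqref{eq:sep}, the corresponding points of $Z$ satisfy $\norm{p_k-p_l}\ge1/2$ for all $k<l$. This contradicts the compactness of $Z$. \hfill$\Box$
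\end{pf}

\section{Decentralized Controller for Concave Tasks}\label{sec:concave}
With private estimates the copies of the guide differ, and a discontinuous strategy $\sigma$ may prescribe incompatible inputs. Convexity allows us to do without the guide.

\begin{assum}\label{as:conc}
(i) $f_i(x_i)=A_ix_i+c_i$ and $g_i(x_i)=B_i$; (ii) $\phi=\bigwedge_jG_{[a_j,b_j]}(\mathcal P_j(x)\ge0)$ with concave $\mathcal P_j$.
\end{assum}

The concave tasks of \citet{ZLD26a} take the form (ii) once their satisfaction instants are fixed. In that case $\rho^\star$ refers to the formula with these instants.

Let $\sigma$ guarantee $r$, and let $Q(t)$ be the closed convex hull of all states $x^{\sigma,w}(t)$. By concavity, $\mathcal P_j\ge r$ on $Q(t)$ for $t\in[a_j,b_j]$. Let $A$, $B$ and $c$ denote the stacked system data, and let $\tau=\delta^{2/3}$. Agent $i$ applies the $i$-th component of
\begin{equation}\label{eq:law}
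\bar u^i(t)=\operatorname*{arg\,min}_{u\in U}\ \dist\bigl(\hat x^i(t)+\tau Bu,\,Q(t)\bigr).
\end{equation}
The minimizer of least norm is used. It is a Borel function of $(t,\hat x^i)$, being the pointwise limit of the continuous minimizers obtained by adding $\epsilon\norm u^2$ to the objective.

\begin{thm}\label{thm:concave}
Under Assumption~\ref{as:conc} and for $\delta\in(0,1]$, the memoryless controller \eqref{eq:law} achieves $\rho^\phi(x)\ge r-CL_\phi\delta^{2/3}$ in every execution. Hence $\Dpr(\delta)\le CL_\phi\delta^{2/3}$, and the exponent is optimal.
\end{thm}
\begin{pf}
\textbf{Step A (motion of the tube):} The set $Q(t)$ is $M$-Lipschitz in $t$ for the Hausdorff distance. We claim that for $z\in Q(t)$, $\bar w\in W$ and $0<h\le T-t$, there is $u'\in U$ with
\begin{equation}\label{eq:tube}
\begin{split}
\dist\bigl(z+h(Az+c+Bu'+\bar w),\,Q(t+h)\bigr)\\
\le\norm AMh^2.
\end{split}
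\end{equation}
If $z=x^{\sigma,w}(t)$, replace $w$ by $\bar w$ after time $t$, and let $u'$ be the mean of the resulting input on $[t,t+h]$. The pairs $(z,u')$ satisfying \eqref{eq:tube} form a closed convex set, and $U$ is compact and convex. The claim therefore extends to all of $Q(t)$.

\textbf{Step B (distance to the tube):} Let $\bar B_i$ be the $i$-th block column of $B$. Put
\[
S(t)=Q(t)+\sum\nolimits_i(-\tau\bar B_iU_i),\qquad p=x-\Pi_{S(t)}x,
\]
and $V=\norm p^2$. Then $V$ is Lipschitz in $t$, and $V(0)=0$.

By \eqref{eq:law}, $\Pi_{S(t)}\hat x^i=z^i-\tau B\bar u^i$ for some $z^i\in Q(t)$. Apply Lemma~\ref{lem:proj} to the estimate $\hat x^i$ and the summand $-\tau\bar B_iU_i$. This gives $\tau p^\top\bar B_i(u_i-u_i')\le\delta^2/4$ for all $u_i'\in U_i$. The vector $p$ is the same for all agents, although their estimates differ. Summing over $i$ gives
\begin{equation}\label{eq:sum}
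p^\top B(u-u')\le N\delta^2/(4\tau)\quad\text{for all }u'\in U.
\end{equation}

Fix a time at which $V$ is differentiable and \eqref{eq:mas} holds. Write $\Pi_{S(t)}x=z-\tau B\bar u$ with $z\in Q(t)$ and $\bar u\in U$. Apply \eqref{eq:tube} with $\bar w=w(t)$. Since $Q(t+h)-\tau B\bar u\subseteq S(t+h)$,
\[
\sqrt{V(t+h)}\le\norm{p+hA(x-z)+hB(u-u')}+o(h).
\]
Let $R=\max_{u\in U}\norm{Bu}$. Squaring, using \eqref{eq:sum} and letting $h\to0$, we obtain
\[
\dot V\le2\norm A\norm p(\norm p+\tau R)+N\delta^2/(2\tau).
\]
As in \eqref{eq:gron}, it follows that $\dist(x(t),Q(t))\le\norm p+\tau R\le C\delta^{2/3}$. Thus $\mathcal P_j(x(t))\ge r-CL_\phi\delta^{2/3}$ on $[a_j,b_j]$.

Finally, Example~\ref{ex:pursuit} satisfies Assumption~\ref{as:conc}, so Theorem~\ref{thm:shared} shows that the exponent is optimal. \hfill$\Box$
\end{pf}

\section{General Tasks with Private Estimates}\label{sec:general}
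A general formula can offer alternatives, among which the agents must choose jointly and online. We first show that accurate estimates do not always allow them to do so. We then give a condition under which they do.

\subsection{An obstruction to agreement}\label{sec:obst}
For $\beta\in[0,6]$, let $\Sigma_\beta$ be the following linear MAS with $T=18$. Agents $i=1,2$ have states $(\xi_i,z_i)\in\R^2\times\R$ and inputs $(a_i,b_i)$, with
\[
\dot\xi_i=a_i+w_i,\quad\dot z_i=b_i,\quad\norm{a_i}_1\le1,\quad\norm{w_i}_\infty\le1.
\]
Agent 3 has state $(\theta,\alpha_1,\alpha_2,z_3)$ and input $b_3$, with
\begin{gather*}
\dot\theta=w_3\in[-1,1],\qquad\dot z_3=b_3,\\
\dot\alpha_1=\alpha_1-\alpha_2+13,\qquad\dot\alpha_2=\alpha_1-\alpha_2-13.
\end{gather*}
All $b_i$ lie in $[0,\beta]$. The states $\xi_i$, $z_i$ and $\theta$ start at zero, and $\alpha(0)$ is chosen so that
\[
\alpha_1=13(t-16)(t-17),\quad\alpha_2=13(t-17)(t-18).
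\]
We write $(\eta_1,\eta_2)=\xi_1+\xi_2$, and $[z]$ for the largest multiple of $\delta/8$ not exceeding $z$.

Fix a controller and a round length $\ell\le\delta/64$. In a \emph{scheduled execution}, the estimates start at $x^0$. Each round has a type $(\mathcal A,\mathcal R)$, with $\emptyset\ne\mathcal A\subseteq\mathcal R\subseteq\{1,2\}$, and slopes $c_1,c_2\in[-1,1]$, with $|c_1-c_2|\le\delta/72$. The round proceeds as follows, where $i\in\{1,2\}$.
\begin{itemize}
\item If $i\in\mathcal A$, then $w_i=(-1,-1)$. Otherwise $w_i=-a_i$, so that $\xi_i$ is constant.
\item Agent $3-i$ has its estimate of $\xi_i$ refreshed if $i\in\mathcal R$, and held constant otherwise. All other estimates of $\xi_i$ are refreshed.
\item $w_3=c_1$. Agents 1 and 3 see $\theta$ exactly, while agent 2's estimate of $\theta$ has slope $c_2$. All agents see $\alpha$ exactly.
\item All estimates of $z_1,z_2,z_3$ are refreshed, with $[z_j]$ in place of $z_j$.
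\end{itemize}
The estimates, and hence the inputs, are determined at the start of each round. An estimate of $\xi_i$ is held only while $\xi_i$ is constant. As in \eqref{eq:refresh}, the error is at most $3\ell$ in each $\xi_i$ and at most $\delta/8+6\ell$ in each $z_j$. The error in $\theta$ is at most $\delta/4$. These bounds add up to $24\ell+5\delta/8\le\delta$, so \eqref{eq:err} holds. Since $\mathcal A\ne\emptyset$, we also have
\begin{equation}\label{eq:drift}
\dot\eta_1\le0,\qquad\dot\eta_2\le0,\qquad\dot\eta_1+\dot\eta_2\le-1.
\end{equation}

For an interval $I$ of length $H$, let $D$ denote the increment over $I$, and define
\[
\begin{split}
J_I=\max\bigl\{&\min\{D\eta_1+H/2,\ H+D\theta\},\\
&\min\{D\eta_2+H/2,\ H-D\theta\}\bigr\}.
\end{split}
\]

\begin{lem}\label{lem:agree}
Let the endpoints of $I=[t_0,t_1]$ be multiples of $\ell$. Every scheduled execution on $[0,t_0]$ has a scheduled continuation to $t_1$ in which some $[z_j]$ increases on $I$, or $J_I\le\delta$.
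\end{lem}
\begin{pf}
Consider the continuations whose slopes are constant on $I$. Suppose that no $[z_j]$ increases in any of them. Since $z_j$ is nondecreasing, the estimates of $z_1,z_2,z_3$ are then the same in all of them.

\textbf{Step A (connectivity):} For continuations $e,e'$ by $m$ rounds and $i\in\{1,2\}$, write $e\sim_ie'$ if they have the same slope $c_i$ and the same signals $\hat x^i$ and $\xi_i$. We show by induction on $m$ that the graph with edges $\sim_1$ and $\sim_2$ is connected.

For $m=0$ the vertices are the admissible pairs $(c_1,c_2)$. Any two are joined by finitely many changes of one slope at a time.

For the inductive step, list the five types as
\begin{gather*}
\pi_1=(\{1\},\{1\}),\quad\pi_2=(\{1\},\{1,2\}),\\
\pi_3=(\{1,2\},\{1,2\}),\\
\pi_4=(\{2\},\{1,2\}),\quad\pi_5=(\{2\},\{2\}).
\end{gather*}
Given $e$, the signals $\hat x^i$ and $\xi_i$ in the next round depend only on whether $3-i\in\mathcal R$ and whether $i\in\mathcal A$. Therefore
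\[
e\pi_1\sim_2e\pi_2\sim_1e\pi_3\sim_2e\pi_4\sim_1e\pi_5.
\]
In a round of type $\pi_1$, agent 1's estimate of $\xi_2$ is held. So if $e\sim_1e'$, agent 1 receives the same estimates in $e\pi_1$ and $e'\pi_1$. It applies the same input, and $e\pi_1\sim_1e'\pi_1$. Likewise, $e\sim_2e'$ implies $e\pi_5\sim_2e'\pi_5$. This completes the induction.

\textbf{Step B (an intermediate execution):} Take a path of continuations to $t_1$ that starts with $c_1=-1$ and ends with $c_1=1$. Adjacent continuations have one $\xi_i$ in common, as well as an estimate of the other. Their values of $D\eta_1$ thus differ by at most $6\ell\le\delta$. By \eqref{eq:drift}, $D\eta_1\ge-H/2$ implies $D\eta_2\le-H/2$.

The first continuation has $D\theta=-H$, so $J_I\le0$ if its $D\eta_1\ge-H/2$. The last has $D\theta=H$, so $J_I\le0$ if its $D\eta_1\le-H/2$. In the remaining case, take the first continuation on the path with $D\eta_1\ge-H/2$. It has $D\eta_1\le-H/2+\delta$ and $D\eta_2\le-H/2$, so $J_I\le\delta$. \hfill$\Box$
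\end{pf}

\begin{thm}\label{thm:imp}
Consider $\Sigma_0$ and $\phi=F_{[16,18]}\psi$, where $\psi$ is the conjunction of the affine predicates
\begin{gather*}
\eta_1+6+\alpha_1\ge0,\qquad14+\theta+\alpha_1\ge0,\\
\eta_2+6+\alpha_2\ge0,\qquad14-\theta+\alpha_2\ge0.
\end{gather*}
Then $\rho^\star\ge1$ and $\Dsh(\delta)=O(\delta)$. However, for every $\delta>0$, every observer-based controller has an execution with $\rho^\phi(x)\le-1$. In particular, $\Dpr(\delta)\ge2$ for all $\delta>0$.
\end{thm}
\begin{pf}
\textbf{Step A (full information):} Apply $a_1=a_2=(\frac12,\frac12)$ until $t=5$. Then $\eta_1(5),\eta_2(5)\ge-5$.

If $\theta(5)\ge0$, switch to $a_1=a_2=(1,0)$. At $t=16$ we have $\eta_1\ge-5$, $\eta_2\ge-27$, $\theta\in[-11,16]$ and $\alpha=(0,26)$. Otherwise, switch to $a_1=a_2=(0,1)$. At $t=18$ we have $\eta_1\ge-31$, $\eta_2\ge-5$, $\theta\in[-18,13]$ and $\alpha=(26,0)$. In both cases all four predicate functions are at least $1$. The bound on $\Dsh$ follows from Theorem~\ref{thm:poly}.

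\textbf{Step B (private estimates):} Increasing $\delta$ only adds executions, so let $\delta\le1$. Choose $\ell$ with $1/\ell$ an integer, and apply Lemma~\ref{lem:agree} to $I=[0,16]$. Since $\beta=0$, no $[z_j]$ can increase, and we obtain $J_I\le1$. At $t=16$ this reads
\begin{equation}\label{eq:bad}
\begin{split}
\min\{\eta_1+6,\,14+\theta\}&\le-1,\\
\min\{\eta_2+6,\,14-\theta\}&\le-1.
\end{split}
\end{equation}
Continue with $c_1=c_2=0$. By \eqref{eq:drift}, the inequalities \eqref{eq:bad} persist on $[16,18]$. Since $\alpha_1\le0$ on $[16,17]$ and $\alpha_2\le0$ on $[17,18]$, the robustness of $\psi$ is at most $-1$ throughout $[16,18]$. \hfill$\Box$
\end{pf}

\begin{rem}
The formula belongs to the fragment of \citet{ZLD26a}. There is no conflict with their guarantee, which assumes unconstrained inputs. Underactuation is not the cause of the failure. One may delete the $z_i$, give agent 3 an additive input in the unit ball, and add that ball to $W_3$. The disturbance can cancel this input, and a full-information strategy can cancel the added disturbance, so the bounds on $\rho^\star$ and $\Dpr$ still hold.
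\end{rem}

\subsection{A signalling controller}
The obstruction uses disturbances that can hide an input completely. The following assumption excludes this.

\begin{assum}\label{as:auth}
$\diam(g_i(x_i)U_i)>2\diam W_i$ for all $i\in\mathcal V$ and $x\in X$.
\end{assum}

One sufficiently strong input direction per agent is enough. The assumption does not set any input aside, since the task may saturate all inputs at all times.

\begin{thm}\label{thm:sqrt}
Under Assumption~\ref{as:auth}, for every formula $\phi$ and every $\delta\in(0,1]$,
\[
\Dpr(\delta)\le CL_\phi\sqrt\delta.
\]
This holds on every connected graph $\mathcal G_C$, even if agent $i$ reads only the blocks $\hat x^i_j$ with $j\in\mathcal N^C_i$.

Conversely, $\Sigma_6$ satisfies Assumption~\ref{as:auth}. For this system and every $\delta\in(0,1/256]$, there is a formula with affine predicates and $L_\phi\le3$ such that $\Dpr(\delta)\ge\sqrt\delta/16$, even if all blocks are read.
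\end{thm}
\begin{pf}
Steps A to C build a common guide from short input pulses. Step D proves the lower bound. For the upper bound we may assume that $\delta$ is small, by enlarging $C$.

\textbf{Step A (detecting a pulse):} By compactness, there is $\gamma>0$ such that $\diam(g_i(x_i)U_i)\ge2\diam W_i+2\gamma$ on $X$. Hence, for every $\bar\nu_i\in U_i$,
\begin{equation}\label{eq:far}
\max_{u_i\in U_i}\norm{g_i(x_i)(u_i-\bar\nu_i)}\ge\diam W_i+\gamma.
\end{equation}
A \emph{slot} is an interval $[t,t+\ell]$ with $\ell=10\delta/\gamma$. Suppose that a nominal input $\nu_i$ on the slot is known in advance to all agents, and let bars denote means over the slot. Agent $i$ either applies $\nu_i$ or sends a \emph{pulse}. A pulse is a constant input that maximizes $\norm{g_i(\hat x^i_i(t))(u_i-\bar\nu_i)}$ over $U_i$.

A neighbor $j$ computes
\[
\chi=\frac{\hat x^j_i(t+\ell)-\hat x^j_i(t)}{\ell}-f_i(\hat x^j_i(t))-g_i(\hat x^j_i(t))\bar\nu_i.
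\]
By \eqref{eq:mas} and \eqref{eq:err}, $\chi$ differs from $g_i(x_i(t))(\bar u_i-\bar\nu_i)+\bar w_i$ by at most $\gamma/5+O(\delta)$, and $\bar w_i\in W_i$. Without a pulse, $\dist(\chi,W_i)\le\gamma/5+O(\delta)$. With a pulse, \eqref{eq:far} gives $\dist(\chi,W_i)\ge4\gamma/5-O(\delta)$. For small $\delta$, comparison with $\gamma/2$ therefore detects pulses without error.

\textbf{Step B (agreeing on samples):} Let $h=\sqrt\delta$ and $t_k=kh$, and call $[t_k,t_{k+1}]$ period $k$. For $k\ge1$, each agent $i$ rounds the coordinates of $\hat x^i_i(t_k)$ to multiples of $\delta$. Let $q_k\in\R^n$ collect the results, and let $q_0$ be the rounding of $x^0$. Then $\norm{q_k-x(t_k)}=O(\delta)$. The coordinates of $(q_k-q_{k-1})/\delta$ are thus integers of size $O(\delta^{-1/2})$.

Split period $k\ge1$ into $2nN$ equal frames. Each contains $P=\lfloor h/(2nN\ell)\rfloor$ slots. Two frames with one pulse in each encode one of $P^2$ values through the positions of the pulses. Since $P^2$ has order $1/\delta$, this suffices for one such integer when $\delta$ is small.

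For each of the $n$ coordinates, the agents transmit its integer in turn, in breadth-first order from the agent that owns it. Every other agent has received it from a neighbor before its own turn. Hence all agents know $q_k$ exactly at time $t_{k+1}$, and each sends $2n$ pulses per period.

\textbf{Step C (a common guide):} Let $\sigma$ guarantee $r<\rho^\star$. The nominal input is $\nu=\sigma(v)$. Here $v=0$ in periods $0$ and $1$, and in period $k+2$ it equals
\[
v_k=\Pi_W\Bigl(\frac{q_{k+1}-q_k}{h}-f(q_k)-g(q_k)\bar\nu_k\Bigr),
\]
where $\bar\nu_k$ is the mean of $\nu$ over period $k$. By induction and the causality of $\sigma$, all agents know $\nu$ on each period when that period begins. This is what Step A requires.

In each period, $u$ differs from $\nu$ on a set of measure $O(\delta)$. The mean $\bar w_k$ of $w$ over period $k$ lies in $W$, so $\norm{v_k-\bar w_k}=O(h+\delta/h)$. The delay of two periods adds only $O(h)$ to the integral of $w-v$. Thus, uniformly in $t$,
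\[
\Bigl\lVert\int_0^t(w-v)\Bigr\rVert+\int_0^t\norm{u-\nu}=O(h+\delta/h)=O(\sqrt\delta).
\]
The trajectory $y=x^{\sigma,v}$ therefore satisfies
\[
\norm{x(t)-y(t)}\le L\int_0^t\norm{x-y}+O(\sqrt\delta).
\]
Gr\"onwall's inequality, \eqref{eq:lip} and $\rho^\phi(y)\ge r$ give the upper bound.

\textbf{Step D (lower bound):} In $\Sigma_6$, every input range has diameter at least $6$ and every disturbance set has diameter at most $2\sqrt2$. So Assumption~\ref{as:auth} holds. Split $[0,18]$ into $m=\lceil\delta^{-1/2}\rceil$ intervals $I$ of length $H=18/m$.

We first express $J_I$ in STL. For a scalar signal $\zeta$ and a constant $\kappa$,
\[
\begin{split}
&\zeta(t')-\zeta(t)+\kappa\\
&\quad=\max_{c\in\R}\min\{2\zeta(t')-c+\kappa,\ c-2\zeta(t)+\kappa\}.
\end{split}
\]
Let $\zeta$ be $\eta_1$, $\eta_2$ or $\pm\theta$. These signals are uniformly bounded, so restricting $c$ to a large finite grid of mesh $\delta$ changes the value by at most $\delta$. The restricted expression is the robustness of a disjunction of formulas $G_{[t',t']}\mu'\wedge G_{[t,t]}\mu$ with $3$-Lipschitz affine predicates. Hence there is a formula $\phi_I$ with $|\rho^{\phi_I}-J_I|\le\delta$ on all trajectories. Put
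\[
\phi=\bigwedge\nolimits_I\phi_I\ \wedge\ G_{[0,18]}\bigl(H/4-z_1-z_2-z_3\ge0\bigr).
\]

With full information, keep all $b_i=0$. On each $I$, apply $a_1=a_2=(\frac12,\frac12)$ for a time $H/4$. Then apply $(1,0)$ if the increment of $\theta$ so far on $I$ is nonnegative, and $(0,1)$ otherwise. This gives $J_I\ge H/4$, so $\rho^\star\ge H/4-\delta$.

Now fix an observer-based controller and a round length that divides $H$ and is at most $\delta/64$. Apply Lemma~\ref{lem:agree} to the intervals in succession. If some $J_I\le\delta$, then $\rho^\phi(x)\le2\delta$. Otherwise some $[z_j]$ increases on every interval, and $\rho^\phi(x)\le H/4-m\delta/8$. For $\delta\le1/256$, it follows that
\[
\Dpr(\delta)\ge\min\{H/4-3\delta,\ m\delta/8-\delta\}\ge\sqrt\delta/16.
\]
\hfill$\Box$
\end{pf}

\begin{rem}
The upper bounds translate into observer specifications. To lose at most $\epsilon$, it suffices to take $\delta$ of order $\epsilon$ under Theorem~\ref{thm:poly}, of order $\epsilon^{3/2}$ under Theorems~\ref{thm:shared} and~\ref{thm:concave}, and of order $\epsilon^2$ under Theorem~\ref{thm:sqrt}. Unlike funnel controllers, our controllers need the model and a full-information strategy, whose computation we do not address. That strategy need not be optimal, since the same losses hold relative to whatever robustness it guarantees.
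\end{rem}

\section{Case Study}\label{sec:case}
The following analytical example shows what is gained by estimating agents beyond the direct neighbors. Let $\mathcal G_C$ be the path $1$--$2$--$3$. Let $x_1=(\theta,z_1)$, $x_2=z_2$, $x^0=0$ and
\[
\dot\theta=w_1,\qquad\dot z_i=u_i\ \ (i=1,2),\qquad\dot x_3=u_3,
\]
where $w_1,u_3\in[-1,1]$ and $u_1,u_2\in[0,6]$. The task is
\[
G_{[0,1]}\bigl((1-|\theta-x_3|\ge0)\wedge(1-z_1-z_2\ge0)\bigr).
\]
Then $\rho^\star=1$, and Assumptions~\ref{as:conc} and~\ref{as:auth} hold. Let $\delta\le1$.

With $2$-hop estimates, take $u_1=u_2=0$ and let $u_3$ be the sign of agent 3's estimate of $\theta-x_3$. This sign is correct whenever $|\theta-x_3|>2\delta$, so the loss is at most $2\delta$.

With estimates of neighbors only, Theorem~\ref{thm:sqrt} gives a loss $O(\sqrt\delta)$, and no controller achieves a better order. To see this, split $[0,1]$ into $m=\lceil\delta^{-1/2}\rceil$ equal intervals. Refresh all estimates on short rounds, using $[z_2]$ in place of $z_2$ as in Section~\ref{sec:obst}. On each interval, compare the continuations $w_1=1$ and $w_1=-1$. If $[z_2]$ increases in one of them, follow that one. If it increases in neither, agent 3 receives the same signals in both, and one of them ends with $|\theta-x_3|\ge1/m$. The loss is therefore at least $\min\{1/m,m\delta/8\}\ge\sqrt\delta/8$.

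For this fixed concave task, a second hop thus reduces the loss from order $\sqrt\delta$ to at most $2\delta$.

\section{Conclusion and Future Work}\label{sec:end}
We determined the worst-case order of the STL robustness that input-constrained agents lose when they know only an error bound on their estimates. A shared estimate always recovers the centralized value as the error vanishes. Private estimates do so for linear agents with concave always tasks, or when the inputs dominate the disturbances, but not in general. For general tasks, an observer should therefore provide agreement as well as accuracy.

The lower bounds concern deterministic controllers and all estimates allowed by \eqref{eq:err}. They do not exclude better results from randomization, or from designs that exploit the dynamics of a particular observer. It also remains open whether a fixed formula can force the order $\sqrt\delta$ under Assumption~\ref{as:auth} when every agent estimates all states, and how far that assumption can be weakened.

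\end{document}
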